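# The Worst-Case Rate of Convergence of the SOR Method in the Sparse Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $G$ be a real symmetric positive semidefinite matrix of order $n$ with unit diagonal, and let $\kappa=\alpha/\beta$ be the ratio of its largest and smallest nonzero eigenvalues. With a suitable relaxation parameter, the SOR convergence factor is known to satisfy $\eta^2\le 1-1/(\kappa c)$, where $c=2+\log_2 n$. We study the best possible $c$ when $G$ has at most $s$ nonzero off-diagonal entries in each row and the equations come in an arbitrary order. Up to absolute constants it equals $\min\{\sqrt s,\log n\}$. As $n,s\to\infty$, it is asymptotic to $\sqrt s/4$ if $n\ge 2^s$, and to $(\ln n)/(2\pi)$ if $s/\ln^2 n\to\infty$. In these two regimes we also find the asymptotically exact worst-case rate, for every relaxation parameter, in terms of the Jacobi spectral radius $\mu\in(0,1)$. For $\alpha\ge3$, $\kappa\ge12$ and $3\alpha\le s\le n$, we determine the worst-case rate up to absolute constants as a function of $n,s,\alpha,\beta$ and the relaxation parameter. For Kaczmarz's method with at most $p$ nonzero coefficients in each equation, the best $c$ has order $\min\{p,\log n\}$.

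## 1. Introduction

Consider a linear system

$$Gx=b, \tag{1}$$

where $G$ is real, symmetric and positive semidefinite, with positive diagonal entries. A symmetric diagonal scaling leaves the eigenvalues of the SOR iteration unchanged, so we assume that

$$G=I-L-L^T, \tag{2}$$

with $L$ strictly lower triangular. For a relaxation parameter $0<w<2$ we write

$$H_w=I-B_w^{-1}G,\qquad B_w=\frac1wI-L,\qquad \tau=\frac2w-1 . \tag{3}$$

Here $H_w$ is the SOR iteration matrix, and $\tau$ ranges over $(0,\infty)$. The convergence factor $\eta_w$ is the largest modulus of an eigenvalue of $H_w$ other than $1$. It is less than $1$, and it governs the asymptotic behavior of the iteration even when $G$ is singular [3, 5]. We express our results through

$$T_w(G)=\frac1{1-\eta_w^2}. \tag{4}$$

When convergence is slow, reducing the error by the factor $e$ takes about $2T_w$ sweeps.

*Remark 1.* A matrix is called *$s$-sparse* if each row has at most $s$ nonzero off-diagonal entries. Throughout, $s\ge1$ and $n\ge2$, the symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, $\rho(\cdot)$ denotes the spectral radius, and $C_1,C_2,\dots$ are positive absolute constants.

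The classical theory of Young [18] gives $\eta_w$ exactly for consistently ordered matrices. For general matrices one has bounds in terms of the condition number $\kappa$, the ratio of the largest eigenvalue of $G$ to the smallest nonzero one. Oswald [11] proved that $\inf_wT_w=O(\kappa\log n)$ for positive definite matrices of order $n$, and he showed by Toeplitz examples that the logarithm is needed. The semidefinite case was treated by Oswald and Zhou [12, 13] and by Dax [3], whose bound reads

$$\inf_w T_w(G)\le\kappa c,\qquad c=2+\log_2n. \tag{5}$$

The SOR method is used mainly on large sparse systems, and (5) takes no account of sparsity. Dax observes that the triangular part of $G$ is often much smaller than the proof of (5) allows, and that the small relaxation parameter used there is often far from optimal. It is therefore natural to ask what the true worst case is for sparse matrices. Define

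$$c(n,s)=\sup_G\ \inf_{0<w<2}\ \frac{T_w(G)}{\kappa(G)}, \tag{6}$$

where $G$ runs over the $s$-sparse positive semidefinite matrices (2) of order at most $n$. Put

$$\Lambda=\Lambda(n,s)=\min\Big\{\sqrt s,\ \frac2\pi(2+\ln n)\Big\}, \tag{7}$$

and note that $\Lambda\ge1$. One might expect $\log n$ in (5) to give way to $\log s$. This turns out to be false. We prove that

$$C_1\Lambda\le c(n,s)\le 1+\frac\Lambda4\qquad\text{for all } n,s. \tag{8}$$

Thus $O(\log^2n)$ entries in each row already produce the logarithm of the dense case. Moreover, $c(n,s)\sim\Lambda/4$ when $n,s\to\infty$ in either of the regimes

$$n\ge2^s\qquad\text{or}\qquad s/\ln^2n\to\infty. \tag{9}$$

In these regimes we obtain the entire worst-case curve. Among $s$-sparse matrices of order at most $n$ whose Jacobi iteration has spectral radius at most $\mu$, where $0<\mu<1$,

$$\sup_G T_w(G)\sim\frac{(\tau+1-\mu)^2+\mu^2\Lambda^2}{4\tau(1-\mu)}, \tag{10}$$

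uniformly in $w$. One matrix is asymptotically extremal for all $w$ at once. Formula (10) is a worst-case counterpart of Young's formula in which sparsity replaces consistent ordering.

The upper bounds are elementary. Most of the work goes into the lower bounds, which concern actual eigenvalues of the nonnormal matrix $H_w$. Section 2 relates these eigenvalues to the skew part of $L$, and Section 3 bounds that part. Section 4 constructs the slow matrices and proves (8) and (10). Section 5 separates the effects of the two extreme eigenvalues of $G$, and Section 6 treats Kaczmarz's method with sparse equations. The last section discusses related work and the limits of our results.

## 2. The Eigenvalues of the Iteration Matrix

It is convenient to allow complex Hermitian matrices $G=I-L-L^*$, with the definitions (3) and (4) unchanged. To return to real matrices, replace each entry $a+ib$ of a matrix $X$ by the block $\begin{pmatrix}a&-b\\ b&a\end{pmatrix}$. We call the result the *real form* of $X$.

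This operation respects sums, products and adjoints, and the real form of $X$ is unitarily similar to $X\oplus\overline X$. The real form of $L$ is strictly lower triangular. Hence the real form of $G$ is a symmetric matrix with unit diagonal that has the same set of eigenvalues as $G$, and the same $T_w$. The order doubles. Each nonzero entry produces at most two nonzero entries in a row, and only one if it is purely imaginary.

For a Hermitian matrix $X$, define the Hermitian matrix $K(X)$ by

$$K(X)_{jk}=i\,\operatorname{sgn}(k-j)\,X_{jk}. \tag{11}$$

With $K=K(G)$ we have $iK=L^*-L$, and therefore

$$2B_w=\tau I+G+iK. \tag{12}$$

**Lemma 2.** *Let $G$ be Hermitian and positive semidefinite with unit diagonal. The eigenvalues of $H_w$ other than $1$ are the numbers $\lambda=(z-1)/(z+1)$ for which*

$$(\tau I+iK)x=zGx \tag{13}$$

*has a solution with $\|x\|=1$. With $g=x^*Gx$ we have*

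$$\frac1{1-|\lambda|^2}=\frac{g(|z|^2+1)}{4\tau}+\frac12. \tag{14}$$

*In particular, if all eigenvalues of $G$ are at least $\beta>0$, then*

$$T_w(G)\ge\frac{\beta}{4\tau}\Big(\rho\big(G^{-1}(\tau I+iK)\big)^2+1\Big)+\frac12. \tag{15}$$

*Proof.* The equality $H_wx=\lambda x$ means that $Gx=(1-\lambda)B_wx$. By (12), this is equivalent to $(1+\lambda)Gx=(1-\lambda)(\tau I+iK)x$. For $\lambda\ne1$ this is (13) with $z=(1+\lambda)/(1-\lambda)$.

Every unit solution of (13) satisfies $g\operatorname{Re}z=\tau$. Hence $g>0$ and $\operatorname{Re}z>0$, and in particular $z\neq-1$. Now (14) follows from $1-|\lambda|^2=4\operatorname{Re}z/|z+1|^2$, and (15) follows from $g\ge\beta$. □

All our estimates involve the function

$$\Phi(\tau,t,\nu)=\frac{(\tau+t)^2+\nu^2}{4\tau t}=\frac1{4\tau}\Big(\frac{\tau^2+\nu^2}{t}+t\Big)+\frac12. \tag{16}$$

**Theorem 3.** *Let $G$ be as in Lemma 2, with nonzero eigenvalues in $[\beta,\alpha]$, $\beta>0$, and let $\|K\|\le\nu$. Then*

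$$T_w(G)\le\max\{\Phi(\tau,\beta,\nu),\ \Phi(\tau,\alpha,\nu)\}. \tag{17}$$

*The maximum equals $\Phi(\tau,\beta,\nu)$ if $\tau^2+\nu^2\ge\alpha\beta$. If $\nu\ge\alpha/2$, then the choice $\tau=(\beta^2+\nu^2)^{1/2}$ gives*

$$T_w(G)\le1+\frac{\nu}{2\beta}. \tag{18}$$

*Proof.* Take $x,z,g$ as in Lemma 2 and put $t=\|Gx\|^2/g$. The spectral decomposition of $G$ shows that $t\in[\beta,\alpha]$, and the Cauchy–Schwarz inequality gives $g\le t$. Taking norms in (13),

$$|z|^2tg=\tau^2+\|Kx\|^2\le\tau^2+\nu^2 .$$

Hence the right-hand side of (14) is at most $\Phi(\tau,t,\nu)$. This function is convex in $t$, which proves (17). The comparison of the two endpoint values can be read from (16).

For the last assertion, note that $\tau^2+\nu^2\ge\beta^2+\alpha^2/4\ge\alpha\beta$ and that $\Phi(\tau,\beta,\nu)=(\tau+\beta)/(2\beta)\le1+\nu/(2\beta)$. □

## 3. Upper Bounds for Sparse Matrices

Theorem 3 leaves us with the task of bounding $\|K\|$.

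**Lemma 4.** *Let $G$ be an $s$-sparse Hermitian matrix of order at most $n$, with unit diagonal and eigenvalues in $[0,\alpha]$. Then*

$$\|K(G)\|\le\min\Big\{\frac{\alpha\sqrt s}{2},\ \ \sqrt{\frac{s\alpha}2},\ \ \frac\alpha\pi\big(2+\ln\lceil n/\alpha\rceil\big)\Big\}. \tag{19}$$

*Proof.* We estimate $|x^*Kx|$ for a unit vector $x$. Conjugation by a diagonal unitary matrix preserves the assumptions and commutes with the map $K$. So we may assume that $x$ has nonnegative entries. Then

$$x^*Kx=-\sum_{j,k}\operatorname{sgn}(k-j)(\operatorname{Im}G_{jk})x_jx_k.$$

Since $2x_jx_k\le x_j^2+x_k^2$, the sum of $x_jx_k$ over the nonzero off-diagonal positions of $G$ is at most $s$. By the Cauchy–Schwarz inequality,

$$|x^*Kx|^2\le s\,\Sigma,\qquad \Sigma=\sum_{j,k}(\operatorname{Im}G_{jk})^2x_jx_k. \tag{20}$$

The rows of $G-(\alpha/2)I$ have length at most $\alpha/2$. Hence $\Sigma\le\alpha^2/4$, which gives the first bound.

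Next, $2(\operatorname{Im}G_{jk})^2=|G_{jk}|^2-\operatorname{Re}\big((G_{jk})^2\big)$, and the matrix with entries $(G_{jk})^2$ is positive semidefinite by the Schur product theorem. Therefore

$$2\Sigma\le\sum_{j,k}|G_{jk}|^2x_jx_k\le\max_j\,(G^2)_{jj}\le\alpha ,$$

because $\alpha G-G^2$ is positive semidefinite. This gives the second bound.

For the third bound we may assume that the order is $n$. We use the cotangent expansion of the sign function; see Mathias [9]. For $r=1,\dots,n$ let $\phi_r=(2r-1)\pi/n$ and $a_r=n^{-1}\cot(\phi_r/2)$. Then $a_{n+1-r}=-a_r$, and $\sum_re^{ip\phi_r}=0$ for $0<|p|<n$. For $p\ge1$ we also have

$$\cot(\phi/2)\sin p\phi=1+2\sum_{j=1}^{p-1}\cos j\phi+\cos p\phi .$$

These facts give $\sum_ra_re^{ip\phi_r}=i\operatorname{sgn}p$ for $|p|<n$. With $U_r=\operatorname{diag}(e^{ij\phi_r})_{j=1}^n$ and $g_r=(U_rx)^*G(U_rx)$ we obtain

$$x^*Kx=\sum_ra_rg_r,\qquad 0\le g_r\le\alpha,\qquad\sum_rg_r=n. \tag{21}$$

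We have $a_r\le2/(\pi(2r-1))$, and these upper bounds decrease with $r$. So, with $m=\lceil n/\alpha\rceil$,

$$x^*Kx\le\frac\alpha\pi\sum_{r=1}^m\frac2{2r-1}\le\frac\alpha\pi(2+\ln m).$$

Reversing the index $r$ gives the same bound for $-x^*Kx$. □

**Theorem 5.** *Let $G$ be an $s$-sparse positive semidefinite matrix of order at most $n$ with unit diagonal, and let $\alpha$ and $\beta$ be its extreme nonzero eigenvalues. Then (17) holds for every $w$, with $\nu$ equal to the right-hand side of (19). For $\tau=(\beta^2+\alpha^2\Lambda^2/4)^{1/2}$,*

$$T_w(G)\le1+\frac{\kappa\Lambda}4. \tag{22}$$

*Proof.* The first assertion combines Theorem 3 and Lemma 4. Since $\alpha\ge1$, Lemma 4 also gives $\|K\|\le\alpha\Lambda/2$. Apply (18) with $\nu=\alpha\Lambda/2$. □

## 4. Sparse Matrices with Slow Convergence

Inequality (20) would remain true with any other signs in place of $\operatorname{sgn}(k-j)$. It makes no use of the triangular shape of $L$, so there is no evident reason for it to be sharp. We shall see that it is sharp, first for the norm of $K$ and then, asymptotically, for the convergence factor.

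Let $|S|$ denote the matrix of absolute values of the entries of $S$. If $S$ is real and skew-symmetric, with nonnegative entries above the diagonal, then

$$K(iS)=-|S|. \tag{23}$$

We need such matrices for which $|S|$ is much larger in norm than $S$.

**Lemma 6.** *In each of the following two cases there is a real skew-symmetric matrix $S$ of order $N$, nonnegative above the diagonal, such that $\|S\|\le1$, all row sums of $|S|$ are at most $\ell+1$, and the mean of these row sums is at least $\ell-1$.*

*(a) $N=2^d$ and $\ell=\sqrt d$, where $d\ge1$. In this case $S$ is $d$-sparse, and the mean fourth power of its row sums is at most $3$.*

*(b) $N\ge2$ is arbitrary and $\ell=(2/\pi)\ln N$.*

*Proof.* (a) Let $R_d$ be the permutation matrix that reverses the order of $2^d$ coordinates. Starting from the $1\times1$ matrix $S_0=0$, define

$$S_{d+1}=\begin{pmatrix}S_d&R_d\\-R_d&S_d\end{pmatrix}. \tag{24}$$

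The matrix $S_d$ is skew-symmetric, its entries above the diagonal are $0$ or $1$, and every row has exactly $d$ nonzero entries. Block multiplication and induction give $R_dS_dR_d=-S_d$. Hence $S_dR_d+R_dS_d=0$, and a second induction gives $S_d^2=-dI$.

Take $S=S_d/\sqrt d$. Then $\|S\|=1$, and all row sums of $|S|$ equal $\sqrt d$. By (24), the row sums of $S_d$ are the $2^d$ sums $\pm1\pm\dots\pm1$ of $d$ signs. Their mean fourth power is $3d^2-2d$.

(b) Take $S_{jk}=1/(\pi(k-j))$ for $j\ne k$. Hilbert's inequality states that $\|S\|\le1$. The row sums of $|S|$ are at most $(2/\pi)(1+\ln N)$, and their mean is

$$\frac2{\pi N}\sum_{p=1}^{N-1}\frac{N-p}p\ge\frac2\pi(\ln N-1).\qquad\square$$

In case (a), the real form of $I-iS$ is $d$-sparse, has the eigenvalues $0$ and $2$, and satisfies $\|K\|=\sqrt d$. Thus the first two bounds in (19) are attained, with $\alpha=2$, for every $s$.

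A large $\|K\|$ does not by itself prove slow convergence. We shall modify the matrix so that a vector on which $K$ is nearly largest belongs to an isolated eigenvalue at the bottom of the spectrum. The modification is dense, and so is the matrix in case (b). To restore sparsity we use a theorem of Kyng, Luh and Song [7], which strengthens that of Marcus, Spielman and Srivastava [8]. It implies that for any finite family of complex vectors $u_e$ there are signs $\epsilon_e=\pm1$ with

$$\Big\|\sum_e\epsilon_eu_eu_e^*\Big\|\le4\,\Big\|\sum_e(u_eu_e^*)^2\Big\|^{1/2}. \tag{25}$$

**Lemma 7.** *Let $X$ be Hermitian with zero diagonal, and let the row sums of $|X|$ be at most $h$. For every integer $q\ge1$ there is a $2q$-sparse Hermitian matrix $\widetilde X$ with zero diagonal such that*

$$\|X-\widetilde X\|\le\frac{80h}{\sqrt q},\qquad\|K(X)-K(\widetilde X)\|\le\frac{80h}{\sqrt q}. \tag{26}$$

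*Proof.* We may assume that $h=1$. Let $Z$ be the strictly lower triangular part of $X$. It is enough to find a strictly lower triangular $\widetilde Z$, with at most $q$ nonzero entries in every row and column, such that $\|Z-\widetilde Z\|\le40/\sqrt q$. Then $\widetilde X=\widetilde Z+\widetilde Z^*$ satisfies (26). Since $\|Z\|\le1$, the choice $\widetilde Z=0$ works for $q\le1600$. So let $q>1600$.

Put $a_r=2^{1-r}/q$. Round the moduli of the entries of $Z$ down to multiples of $a_R$, with $R$ so large that this changes $Z$ by at most $1/\sqrt q$ in norm. The rounded matrix is a sum of terms $a_R\zeta e_je_k^T$, indexed by a finite list $\mathcal E_R$ of triples $(j,k,\zeta)$, possibly repeated, in which $j>k$ and $\zeta=Z_{jk}/|Z_{jk}|$.

To each triple $e$ attach the column vector $u_e=(\zeta e_j,\ e_k)$, whose dimension is twice the order of $X$. We construct nested lists $\mathcal E_R\supseteq\dots\supseteq\mathcal E_0$ and write

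$$W_r=a_r\sum_{e\in\mathcal E_r}u_eu_e^*. \tag{27}$$

Each diagonal entry of $W_r$ is $a_r$ times the number of triples in a given row or column. The diagonal entries of $W_R$ are at most $1$, and its upper right block is the rounded matrix.

Suppose that the diagonal entries of $W_r$ are at most $2$. Then its absolute row sums are at most $4$, so $\|W_r\|\le4$. Since $\sum_e(a_ru_eu_e^*)^2=2a_rW_r$, inequality (25) provides signs with

$$\Big\|a_r\sum_{e\in\mathcal E_r}\epsilon_eu_eu_e^*\Big\|\le4\sqrt{8a_r}=\frac{16\cdot2^{-r/2}}{\sqrt q}.$$

Let $\mathcal E_{r-1}$ consist of the triples with $\epsilon_e=1$. The matrix on the left is then $W_{r-1}-W_r$. The sum of these bounds over all $r\ge1$ is less than $39/\sqrt q<1$. Hence the diagonal entries stay below $2$, and the construction continues down to $r=0$.

Let $\widetilde Z$ be the upper right block of $W_0$. Each of its rows and columns has at most $2/a_0=q$ nonzero entries, and $\|Z-\widetilde Z\|\le40/\sqrt q$. □

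The next theorem gives the main construction.

**Theorem 8.** *For all $\varepsilon,\mu_0\in(0,1)$ there are a positive integer $q$ and a number $\ell_0$ with the following property. Let $N$ and $\ell\ge\ell_0$ be as in either case of Lemma 6. Then there is a real symmetric matrix $E$ of order $2N$, with zero diagonal and $\|E\|=1$, such that*

$$T_w(I-\mu E)\ge(1-\varepsilon)\,\Phi(\tau,1-\mu,\mu\ell) \tag{28}$$

*for all $\mu\in[\mu_0,1)$ and all $w\in(0,2)$. The matrix $E$ is $(d+q)$-sparse in case (a) and $q\ell^2$-sparse in case (b).*

*Proof.* Put $\delta=\varepsilon/4$ and $\theta=1-\delta$. Let $\sigma\in(0,\delta/4]$ be a small number, to be fixed at the end in terms of $\varepsilon$ and $\mu_0$. Choose $\ell_0$ so that $\ell\ge\ell_0$ implies $\ell\ge1/\sigma$ and $1/N\le\sigma/3$. The constants in the $O$-terms below depend only on $\varepsilon$ and $\mu_0$. We build a complex matrix $E$ of order $N$ and pass to its real form at the end.

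*Step 1: isolating an eigenvalue.* Let $x=N^{-1/2}(1,\dots,1)^T$, $\Pi=xx^T$ and $f=Sx$. Then $\|f\|\le1$ and $x^TSx=0$. Define

$$E_0=\Pi+i\theta(I-\Pi)S(I-\Pi)=i\theta S+Y,\qquad Y=\Pi+i\theta(xf^T-fx^T). \tag{29}$$

We have $E_0x=x$, and the other eigenvalues of $E_0$ lie in $[-\theta,\theta]$. The diagonal entries of $Y$ equal $1/N$. The Frobenius norm of $Y$ is at most $3$, so $\|K(Y)\|\le3$. The $j$th row sum of $|Y|$ is at most $2+\sqrt N|f_j|$, and $\sqrt Nf_j$ is the $j$th row sum of $S$.

*Step 2: restoring sparsity.* We find a Hermitian matrix $E_1$ with zero diagonal such that

$$\|E_1-E_0\|\le\sigma,\qquad\big\|K(E_1)+\theta|S|\big\|\le4. \tag{30}$$

In case (b), the absolute row sums of $E_0-I/N$ are at most $2\ell+4\le3\ell$. Apply Lemma 7 to this matrix with error at most $\sigma/2$, and call the result $E_1$. Then (30) follows from (23). The real form of $E_1$ is $q\ell^2$-sparse, where $q$ depends only on $\sigma$.

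In case (a), we keep the term $i\theta S$ and thin out only $Y$. Put $h=11/\sigma$. Obtain $f'$ from $f$ by replacing the entries of modulus greater than $h/\sqrt N$ by zero. The fourth-power bound in Lemma 6 gives $\|f-f'\|^2\le3/h^2$. Define $Y'$ as in (29), with $f'$ in place of $f$. Then

$$\|Y-Y'\|\le2\sqrt3/h\le\sigma/3,\qquad \|K(Y')\|\le3,$$

and the absolute row sums of $Y'-I/N$ are at most $2+h$. Apply Lemma 7 to $Y'-I/N$ with error at most $\sigma/3$. Call the result $\widetilde Y$, and put $E_1=i\theta S+\widetilde Y$. Again (30) holds. Since $i\theta S$ is purely imaginary, the real form of $E_1$ is $(d+q)$-sparse, where $q$ depends only on $\sigma$.

*Step 3: an approximate common eigenvector.* By Weyl's inequalities, the largest eigenvalue $e_1$ of $E_1$ lies in $[1-\sigma,1+\sigma]$, and the others have modulus at most $\theta+\sigma$. Put $E=E_1/e_1$. Then $1$ is a simple eigenvalue of $E$, and the others have modulus at most $1-\delta/2$. Since $\|Ex-x\|=O(\sigma)$, there is a unit vector $y$ with $Ey=y$ and $\|y-x\|=O(\sigma)$.

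Now let

$$G=I-\mu E,\qquad\beta=1-\mu,\qquad K=K(G),\qquad\nu=\mu\theta\ell .$$

Lemma 6 gives $\big\||S|\big\|\le\ell+1$ and $x^T|S|x\ge\ell-1$. Since $K=-(\mu/e_1)K(E_1)$ and $\ell\ge1/\sigma$, it follows from (30) that

$$\|K\|\le(1+O(\sigma))\nu,\qquad y^*Ky\ge(1-O(\sigma))\nu .$$

Expanding the square gives $\|Ky-\nu y\|^2=O(\sigma)\nu^2$. Hence the matrix $V=(\tau I+iK)/(\tau+i\nu)$ satisfies

$$\|V\|\le1+O(\sigma),\qquad\|Vy-y\|+\|V^*y-y\|=O(\sqrt\sigma), \tag{31}$$

uniformly in $\tau>0$ and $\mu\in[\mu_0,1)$.

*Step 4: an exact eigenvalue.* We have $Gy=\beta y$, and the other eigenvalues of $G$ are at least $\beta+\mu\delta/2$. Thus $\beta G^{-1}=yy^*+D$, where $D$ is Hermitian, $Dy=0$, and

$$\|D\|\le\frac1{1+\mu_0\delta/2}=:1-\gamma .$$

Note that $0<\gamma<\delta$. Compare the two matrices

$$M=\beta G^{-1}V,\qquad M_0=yy^*+DV(I-yy^*).$$

Their difference is $y(V^*y-y)^*+D(Vy-y)y^*$, whose norm is $O(\sqrt\sigma)$ by (31). We now fix $\sigma$ so small that $\|M-M_0\|<\gamma/4$ and $\|D\|\,\|V\|\le1-\gamma/2$.

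The matrix $M_0$ is the orthogonal direct sum of the number $1$ and a matrix of norm at most $1-\gamma/2$. On the circle $|\zeta-1|=\gamma/4$, its resolvent therefore has norm at most $4/\gamma$. Consequently, no matrix on the segment from $M_0$ to $M$ has an eigenvalue on this circle. By continuity of the eigenvalues, $M$ has an eigenvalue inside the circle. Hence

$$\rho\big(G^{-1}(\tau I+iK)\big)\ge(1-\delta)\frac{(\tau^2+\nu^2)^{1/2}}\beta. \tag{32}$$

By (15) and (16),

$$T_w(G)\ge(1-\delta)^2\Phi(\tau,\beta,\nu)\ge(1-\delta)^4\Phi(\tau,\beta,\mu\ell).$$

Since $(1-\delta)^4\ge1-\varepsilon$, the real form of $E$ has all the required properties. □

Let $\mathcal J(n,s,\mu)$ be the set of real symmetric $s$-sparse matrices of order at most $n$, with unit diagonal, for which the Jacobi iteration matrix $I-G$ has spectral radius at most $\mu$.

**Theorem 9.** *Fix $\mu_0\in(0,1)$, and let $n,s\to\infty$ in either regime (9). Then*

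$$\sup_{G\in\mathcal J(n,s,\mu)}T_w(G)=(1+o(1))\,\frac{(\tau+1-\mu)^2+\mu^2\Lambda^2}{4\tau(1-\mu)}, \tag{33}$$

*uniformly in $w\in(0,2)$ and $\mu\in[\mu_0,1)$. The lower bound is realized by matrices $I-\mu E$ in which $E$ depends on neither $w$ nor $\mu$.*

*Proof.* Write $G\in\mathcal J(n,s,\mu)$ as $I-\mu E$, with $\|E\|\le1$. Lemma 4, applied to $I-E$ with $\alpha=2$, gives $\|K(G)\|\le\mu\Lambda$. The eigenvalues of $G$ lie in $[1-\mu,1+\mu]$, and $\mu^2\Lambda^2\ge1-\mu^2$ as soon as $\Lambda\ge1/\mu_0$. Hence Theorem 3 gives $T_w(G)\le\Phi(\tau,1-\mu,\mu\Lambda)$.

For the lower bound, fix $\varepsilon$ and use Theorem 8. If $n\ge2^s$, take case (a) with $d=s-q$. The order is then $2^{d+1}\le n$. If $s/\ln^2n\to\infty$, take case (b) with $N=\lfloor n/2\rfloor$. Then $q\ell^2\le s$ eventually. In both cases $\ell\ge(1-o(1))\Lambda$. Since $\varepsilon$ is arbitrary, (33) follows. □

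For example, let $w=1$, let $n\ge2^s$, and let $s$ be large. The quantity corresponding to (4) for the Jacobi method is $1/(1-\mu^2)$. By (33), when $\mu$ is close to $1$, the Gauss–Seidel method can need about $s/2$ times as many sweeps as the Jacobi method, and asymptotically no more than that. On consistently ordered matrices it needs half as many. The parameter that minimizes the fraction in (33) is $w\sim2/(\mu\Lambda)$, so the worst sparse matrices call for strong underrelaxation.

Outside the regimes (9), we lose only a constant factor.

**Lemma 10.** *Let $n\ge3$, $s\ge2$ and $0<\beta\le1/2$. There is a real symmetric $s$-sparse matrix $G$ of order at most $n$, with unit diagonal and eigenvalues in $[\beta,3]$, such that*

$$T_w(G)\ge C_2\,\frac{\tau^2+\Lambda^2}{\tau\beta}\qquad\text{for all }w\in(0,2). \tag{34}$$

*Proof.* Take $q$ and $\ell_0$ from Theorem 8 with $\varepsilon=\mu_0=1/2$. In case (b), let $N$ be the largest integer with $2N\le n$ and $q\ell^2\le s$. Then $\ell\ge\Lambda/\sqrt q-3$. If $\Lambda$ exceeds a suitable absolute constant, then $\ell\ge\max\{\ell_0,\Lambda/(2\sqrt q)\}$, and (28) with $\mu=1-\beta$ proves (34).

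For bounded $\Lambda$, take the $3\times3$ matrix with unit diagonal and all other entries equal to $1-\beta$. Its eigenvalues are $g_1=g_2=\beta$ and $g_3=3-2\beta$. Complete $(1,0,-1)^T/\sqrt2$ and $(1,-2,1)^T/\sqrt6$ to a real orthonormal basis of eigenvectors. In this basis, $iK$ is a real skew-symmetric matrix $(b_{jk})$ with $b_{12}^2=(1-\beta)^2/3\ge1/12$.

The principal $2\times2$ minors of $G^{-1}(\tau I+iK)$ are the positive numbers $(\tau^2+b_{jk}^2)/(g_jg_k)$. Their sum is the second elementary symmetric function of the eigenvalues. Hence

$$3\rho\big(G^{-1}(\tau I+iK)\big)^2\ge\frac{\tau^2+1/12}{\beta^2}.$$

By (15), $T_w(G)\ge(\tau^2+1)/(144\tau\beta)$, which gives (34) for bounded $\Lambda$. □

**Corollary 11.** *The inequalities (8) hold for all $n\ge2$ and $s\ge1$. If $n,s\to\infty$, then*

$$c(n,s)\sim\frac{\sqrt s}4\quad\text{for }n\ge2^s,\qquad c(n,s)\sim\frac{\ln n}{2\pi}\quad\text{for }\frac{s}{\ln^2n}\to\infty. \tag{35}$$

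*Proof.* The upper bounds follow from (22), since $\kappa\ge1$. The matrix of Lemma 10 has $\kappa\le3/\beta$ and $\inf_wT_w\ge2C_2\Lambda/\beta$. This gives the lower bound in (8) when $n\ge3$ and $s\ge2$. In the remaining cases $\Lambda$ is bounded, and $G=I$ shows that $c(n,s)\ge1$.

The matrices of Theorem 9 have $\kappa\le2/(1-\mu)$ and $\inf_wT_w\ge(1-o(1))\mu\Lambda/(2(1-\mu))$. Letting $\mu\to1$ proves (35). □

## 5. The Role of the Extreme Eigenvalues

For an $s$-sparse positive semidefinite matrix with unit diagonal, the largest eigenvalue can lie anywhere between $1$ and $s+1$. In the singular case the smallest nonzero eigenvalue can be large as well. The examples above have $\alpha\le3$. To cover larger values, we replace each equation by a group of equations.

We use the known connection with Kaczmarz's method. Suppose that $G=AA^T$, where $A$ has unit rows $a_1^T,\dots,a_n^T$. Then $H_w$ has the same eigenvalues other than $1$ as the Kaczmarz iteration matrix

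$$F_w=(I-wa_na_n^T)\cdots(I-wa_1a_1^T); \tag{36}$$

see [3, Section 2].

Let $J$ be the $m\times m$ matrix of ones. Let $Q$ be the Gram matrix of the $2m$ vectors $(\cos j\phi,\sin j\phi)$, $j=0,\dots,2m-1$, where $\phi=\pi/(2m)$. This planar configuration appears in [13]. Both $J$ and $Q$ have unit diagonal, and all their nonzero eigenvalues equal $m$.

**Lemma 12.** *Let $G_0$ be real, symmetric and positive definite with unit diagonal, and put*

$$G=(G_0\otimes J)\oplus(G_0\otimes Q). \tag{37}$$

*For every $w\in(0,2)$ there is $w'\in(0,2)$ such that $T_w(G)\ge T_{w'}(G_0)$ and $\tau'=2/w'-1$ satisfies $\tau'\le16\tau/m$. If $\tau>m$, then also $\tau'\ge\tau/m$.*

*Proof.* Let $X$ be $J$ or $Q$. Suppose that its SOR matrix has a real eigenvalue $\lambda\ne1$, and put $\tau'=(1+\lambda)/(1-\lambda)>0$. By Lemma 2, there is $v\ne0$ with $(\tau I+iK(X))v=\tau'Xv$. In the usual ordering of a Kronecker product,

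$$K(G_0\otimes X)=K(G_0)\otimes X+I\otimes K(X).$$

Hence $(\tau'I+iK(G_0))x=zG_0x$ implies

$$\big(\tau I+iK(G_0\otimes X)\big)(x\otimes v)=z\,(G_0\otimes X)(x\otimes v).$$

By Lemma 2, $T_w(G)\ge T_w(G_0\otimes X)\ge T_{w'}(G_0)$. It remains to choose $X$ and $\lambda$.

Let $\tau>m/4$, and take $X=J$. By (36) we may use $\lambda=(1-w)^m$, where $1-w=(\tau-1)/(\tau+1)$. If $\tau>m$, then

$$1/\tau'=\tanh\big(m\operatorname{artanh}(1/\tau)\big).$$

This is at most $m/\tau$ and at least $\tanh(m/\tau)\ge m/(2\tau)$. Thus $\tau/m\le\tau'\le2\tau/m$. If $m/4<\tau\le m$, then $\lambda\le3/5$. Indeed, $|1-w|\le3/5$ when $\tau\le1$, while $\lambda\le((m-1)/(m+1))^m\le e^{-1}$ when $\tau>1$. Hence $\tau'\le4\le16\tau/m$.

Now let $\tau\le m/4$, and take $X=Q$. Let $R$ be the rotation through $\phi$, and let $\Delta=\operatorname{diag}(1-w,1)$. The factors in (36) are $R^j\Delta R^{-j}$, and $R^{2m}=-I$. Therefore

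$$F_w=-(R^{-1}\Delta)^{2m}. \tag{38}$$

Put $a=\tau(1-\cos\phi)\le5\tau/(4m^2)$. The characteristic polynomial of $R^{-1}\Delta$, evaluated at $1-t$, equals

$$-t(w-t)+wa(1-t).$$

It is positive at $t=0$. At $t=2a$ it is at most $a(4a-w)$, which is negative because $4a/w=2a(1+\tau)\le25/32$. So it has a root $t\in(0,2a)$, and $2a<1$. Then $\lambda=-(1-t)^{2m}$ is an eigenvalue of $F_w$, and

$$\tau'\le1-(1-t)^{2m}\le2mt\le5\tau/m.\qquad\square$$

**Theorem 13.** *Let $\alpha\ge3$, $0<\beta\le\alpha/12$ and $3\alpha\le s\le n$, and put*

$$\nu_*=\min\{\sqrt{s\alpha},\ \alpha\ln(n/\alpha)\}. \tag{39}$$

*Let $G$ range over the real symmetric $s$-sparse matrices of order at most $n$ that have unit diagonal and whose nonzero eigenvalues lie in $[\beta,\alpha]$. Then, for every $w\in(0,2)$,*

$$C_3\,\frac{\tau^2+\nu_*^2}{\tau\beta}\le\sup_GT_w(G)\le\frac12\cdot\frac{\tau^2+\nu_*^2}{\tau\beta}. \tag{40}$$

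*A single matrix satisfies the lower bound for all $w$.*

*Proof.* Since $n/\alpha\ge3$, we have

$$2+\ln\lceil n/\alpha\rceil\le2+\ln(4/3)+\ln(n/\alpha)\le\pi\ln(n/\alpha).$$

So Lemma 4 gives $\|K\|\le\nu_*$. Also $\nu_*\ge\alpha\ge12\beta$. By Theorem 3,

$$T_w(G)\le\Phi(\tau,\beta,\nu_*)\le\frac{2\tau^2+2\beta^2+\nu_*^2}{4\tau\beta}\le\frac{\tau^2+\nu_*^2}{2\tau\beta}.$$

For the lower bound, put

$$m=\lfloor\alpha/3\rfloor,\qquad\beta_0=\beta/m,\qquad n_0=\lfloor n/(3m)\rfloor,\qquad s_0=\lfloor s/(2m)\rfloor-1.$$

The assumptions imply that $m\ge\alpha/6$, $\beta_0\le1/2$, $n_0\ge\max\{3,n/(2\alpha)\}$ and $s_0\ge\max\{3,s/(2\alpha)\}$. Hence $\Lambda'=\Lambda(n_0,s_0)$ satisfies $\Lambda'\ge\nu_*/(2\alpha)$, and $m\Lambda'\ge\nu_*/12$.

Let $G_0$ be the matrix of Lemma 10 for $n_0,s_0,\beta_0$, and define $G$ by (37). Its order is at most $3mn_0\le n$. Its rows have at most $2m(s_0+1)\le s$ nonzero entries. Its nonzero eigenvalues lie in $[m\beta_0,3m]\subseteq[\beta,\alpha]$.

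Take $\tau'$ from Lemma 12. If $\tau>m$, then $\tau/m\le\tau'\le16\tau/m$. If $\tau\le m$, then $\tau'\le16\tau/m$ and $\tau/m\le\Lambda'^2m/\tau$. In either case,

$$T_w(G)\ge\frac{C_2}{\beta_0}\Big(\tau'+\frac{\Lambda'^2}{\tau'}\Big)\ge\frac{C_2}{32\beta_0}\Big(\frac\tau m+\frac{\Lambda'^2m}\tau\Big)=\frac{C_2}{32}\cdot\frac{\tau^2+(m\Lambda')^2}{\tau\beta}.$$

This proves (40). □

In the range of Theorem 13, with $\kappa=\alpha/\beta$, the worst-case values of $T_1$ and of $\inf_wT_w$ therefore have the orders

$$\kappa\min\{s,\ \alpha\ln^2(n/\alpha)\}\qquad\text{and}\qquad\kappa\min\{\sqrt{s/\alpha},\ \ln(n/\alpha)\}, \tag{41}$$

respectively.

The theorem extends to the symmetric SOR method. By [3, (50) and (51)], its convergence factor $\hat\eta_w$ satisfies $\eta_w^2\le\hat\eta_w\le1-\tau\beta/\|B_w\|^2$. By (12), $2\|B_w\|\le\tau+2\nu_*$. Hence (40) also holds for $1/(1-\hat\eta_w)$, with $5/4$ in place of $1/2$.

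## 6. Kaczmarz's Method with Sparse Equations

When Kaczmarz's method is applied to $Ay=b$, the natural assumption is that $A$ is sparse, although $G=AA^T$ may be dense. Define $\hat c(n,p)$ as in (6), with the supremum taken over $G=AA^T$, where the real matrix $A$ has at most $n$ rows, each of unit length and with at most $p$ nonzero entries. The dependence on sparsity is now linear.

**Theorem 14.** *For all $n\ge2$ and $p\ge1$,*

$$C_4\min\{p,\ln n\}\le\hat c(n,p)\le1+\min\Big\{\frac p2,\ \frac{2+\ln n}{2\pi}\Big\}. \tag{42}$$

*Proof.* The columns of $A$ have squared length at most $\alpha=\|G\|$. The Cauchy–Schwarz inequality in each row gives $\big\||A|y\big\|^2\le p\alpha\|y\|^2$. Since $|K|\le|A||A|^T$ entrywise, we get $\|K\|\le p\alpha$. The upper bound follows from (18) and (22).

For the lower bound, let $N=3^d$ and $\omega=e^{2\pi i/3}$. For each $r=1,\dots,d$, divide $\{1,\dots,N\}$ into consecutive intervals of length $3^r$. For such an interval $\mathcal I$, let $h_{\mathcal I}$ be the unit vector supported on $\mathcal I$ whose values on its three thirds are $|\mathcal I|^{-1/2}(1,\omega,\omega^2)$. The vectors $h_{\mathcal I}$ and $\overline h_{\mathcal I}$, together with $x=N^{-1/2}(1,\dots,1)^T$, form an orthonormal basis. Define

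$$P=a\sum_{\mathcal I}\big(3h_{\mathcal I}h_{\mathcal I}^*+\overline h_{\mathcal I}\overline h_{\mathcal I}^{\,*}\big), \tag{43}$$

where $a>0$ is chosen so that the diagonal, which is constant, equals $1$. The null space of $P$ is spanned by $x$, and $\|P\|=3a$.

For Hermitian $X$ we have $x^*K(X)x=-(2/N)\sum_{j<k}\operatorname{Im}X_{jk}$. This equals $\sqrt3\,|\mathcal I|/(9N)$ for $X=h_{\mathcal I}h_{\mathcal I}^*$, and the negative of that for the conjugate matrix. Summing over all intervals,

$$x^*K(P)x=\frac{2\sqrt3}9\,ad. \tag{44}$$

Let $G=\beta I+(1-\beta)P$, $K=K(G)$, $\nu=x^*Kx$ and $V=(\tau I+iK)/(\tau+i\nu)$. Then $\|V\|\le\|K\|/\nu$, a bound that depends on neither $\tau$ nor $\beta$. As $\beta\to0$ we have $\beta G^{-1}\to xx^*$, and $xx^*V$ has the eigenvalue $x^*Vx=1$. The spectral radius is uniformly continuous on bounded sets of matrices of a fixed order. So (15) gives, uniformly in $w$,

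$$T_w(G)\ge(1-o(1))\frac{\tau^2+\nu^2}{4\tau\beta}\ge(1-o(1))\frac{\nu}{2\beta}.$$

Since $\kappa\sim3a/\beta$, (44) shows that $\inf_wT_w(G)/\kappa\ge(1-o(1))\sqrt3\,d/27$.

By (43), $G=AA^*$, where each row of $A$ has $2d+1$ nonzero entries. One of them comes from the term $\beta I$. The real form of $A$ has $2\cdot3^d$ unit rows, each with at most $4d+2$ nonzero entries. Choose the largest $d\ge1$ with $4d+2\le p$ and $2\cdot3^d\le n$. If there is no such $d$, then $\min\{p,\ln n\}$ is bounded, and the inequality $\hat c(n,p)\ge1$ suffices. □

## 7. Concluding Remarks

Several of our tools have earlier sources. Lemma 2 is a version of the classical Rayleigh quotient argument for SOR; see [18]. Estimates for Gauss–Seidel whose constants depend only on the number of entries in a row are familiar in multigrid theory [16]. A factor of order $\sqrt s$ for arbitrary changes of sign in a sparse matrix belongs to the theory of Schur multipliers [2]. The new point is that the particular signs that come from an ordering realize this factor in full, and that they do so in the convergence factor for every relaxation parameter.

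The matrix (24) is the skew adjacency matrix of the cube with the acyclic orientation of Klee and Minty [6]. Signed and oriented cubes of norm $\sqrt d$ appear in the work of Huang [4] and Tian [15]. The idea of thinning out the Hilbert kernel goes back to Bourgain [1]. His sums of $s$ sines of size $O(s^{2/3})$ give sparse Toeplitz matrices $X$ for which $\|K(X)\|/\|X\|$ is at least of order $s^{1/3}$. The repeated halving in Lemma 7 is a standard way of applying [8]; see, for example, [10].

The closest earlier results on the rate itself do not restrict the sparsity. Oswald [11] established the order $\kappa\log n$, and Oswald and Zhou [12] replaced $n$ by the rank. Sun and Ye [14] showed that cyclic coordinate descent can be slower than its randomized version by a factor of order $n^2$. This corresponds to $w=1$ and $\alpha\asymp s\asymp n$ in Theorem 13, and the $3\times3$ matrix in Lemma 10 belongs to the family that they use. Yu and Diakonikolas [17] have recently given tight bounds for cyclic Kaczmarz in terms of auxiliary matrices, together with simpler bounds involving the spectrum, the row correlations and the rank.

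Our results have some limits. The lower bounds depend on an unfavorable order of the equations. This is unavoidable, since every matrix has an ordering for which $c$ in (5) can be taken to be an absolute constant [13]. The matrices of Theorem 8 are not fully explicit, because they rely on the existence statement (25). Theorem 13 does not cover $\kappa<12$, $\alpha<3$ or $\alpha>s/3$. Finally, when $s$ lies between $\log_2n$ and a constant multiple of $\ln^2n$, we have determined $c(n,s)$ only up to a constant factor, and its leading coefficient in that range remains open.
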